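# Signed Rank-One Pursuit for Rate-Optimal One-Bit Tensor Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signed cut decomposition writes a matrix or tensor as a weighted sum of outer products of sign vectors. Such decompositions are computed greedily to compress neural network weights. Their error has been observed to decay exponentially, but the rate has not been known. In this paper we determine it for Gaussian tensors of growing order. With $\rho$ bits per entry, greedy pursuit has relative squared error $2^{-2\rho}+o(1)$. This is Shannon's rate-distortion limit, and no decomposition of the same width does asymptotically better. The algorithm is deterministic and takes $O(N^{2.27})$ operations on a $3\times\cdots\times3$ tensor with $N$ entries. For each fixed order $k\ge3$, a randomized version attains any fraction below $\max\{0.68,\,1-5\cdot2^{-k/2}\}$ of Shannon's exponent, whereas the elementary construction attains the fraction $1/k$. For arbitrary $n\times n$ matrices, a ternary version contracts the expected squared error by $1-1/(4n)$ per step, which is optimal up to the constant.

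**Key words.** Signed cut decomposition, matching pursuit, weight quantization, rate-distortion theory, linear convergence

## 1. Introduction

Factorizations with binary factors have become a tool for compressing large learned models, because a sign occupies one bit and multiplying by it is cheap. See [4, 9, 13, 15] for recent examples. This paper studies the basic form of the problem. A *signed cut* of order $k$ is a tensor $s_1\otimes\cdots\otimes s_k$ with every $s_i\in\{-1,1\}^n$. Given a real tensor $Y$ with $N=n^k$ entries and a *width* $w$, the problem is

$$
\min_X\ \|Y-X\|\quad\text{s.t.}\quad X=\sum_{j=1}^w\theta_j\,s_{j1}\otimes\cdots\otimes s_{jk},\quad \theta_j\in\mathbb R,\ s_{ji}\in\{-1,1\}^n. \tag{1.1}
$$

Suppose that $Y$ has independent standard normal entries. Then no encoding with $\rho$ bits per entry has mean squared error below $2^{-2\rho}$ per entry [5]. We ask how close signed cuts come to this limit, and at what rate the greedy method for (1.1) converges.

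### 1.1. Related Works

Greedy expansions in discrete outer products go back to O'Leary and Peleg [16], who use factors with entries in $\{-1,0,1\}$. Kolda and O'Leary [10] prove that this semidiscrete decomposition contracts the squared error by $1-1/N$ per step. Frieze and Kannan [7] obtain dimension-free bounds for cut decompositions, with the error measured in the weaker cut norm.

Neal Riasanovsky and El Kazdadi [13] propose greedy signed cut decompositions for matrices and for tensors of any order. On Gaussian matrices they observe exponential decay of the Frobenius error, with accuracy comparable to that of 16-bit floating point formats at equal storage. Jin et al. [9] use a variant for post-training quantization. To our knowledge, the rate of the greedy method has not been determined in any order.

There is an elementary non-greedy construction. Fix a Hadamard basis in $k-1$ modes and expand the remaining fibers in binary. Each bit of accuracy then costs $n^{k-1}$ cuts, or $k$ stored bits per entry. This gives only the fraction $1/k$ of Shannon's exponent.

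For general dictionaries, Fletcher et al. [6] and Akçakaya and Tarokh [1] prove lower bounds on the error of sparse approximation. Several greedy schemes attain the Gaussian rate-distortion function. Jeong and Kim [8] use a dictionary of exponential size. Venkataramanan et al. [21] draw an independent Gaussian dictionary for every step. No and Weissman [14] rotate the residual between steps. Efficient codes of other kinds also attain this function [11].

These results leave two gaps for problem (1.1).

- The known contraction factor $1-1/N$ does not improve with the number of bits stored in each term.
- The sharp analyses rely on fresh randomness or on specially chosen dictionaries and rotations. Signed cuts form one fixed dictionary with strongly correlated elements, and the residual depends on all earlier choices from it.

Our starting point is the rank-one matrix pursuit of Wang et al. [22]. They obtain linear convergence by showing that the best rank-one atom captures a definite share of every residual. They also show that refitting just two weights per step preserves the guarantee. We apply this scheme to sign tensors and identify the share exactly.

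A worst-case inequality cannot give the sharp share, so we use two other facts. First, the atoms chosen so far carry little information about $Y$, and hence the residual has large entropy. Second, a random tensor with large entropy correlates well with some signed cut. The resulting upper bound meets the information-theoretic lower bound.

The contributions are as follows.

- For Gaussian tensors of growing order and any side length $n\ge3$, we find the exact linear rate of greedy pursuit. It equals the rate of the optimal solution of (1.1) and attains Shannon's limit.
- For every fixed order $k\ge3$, we determine the optimal exponent up to a factor $\eta_k\ge\max\{0.68,\,1-5\cdot2^{-k/2}\}$.
- For every square matrix, we obtain the contraction factor $1-1/(4n)$ with ternary atoms, in place of the factor $1-1/n^2$ in [10].

We do not find the exact exponent at fixed order. We also do not analyze the alternating sign heuristic that [9, 13] run on matrices.

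### 1.2. Notations and Organization

Tensors are identified with vectors in $\mathbb R^N$, with the Euclidean inner product and norm. Let $\mathcal D$ be the set of signed cuts scaled to unit norm, and put

$$
D=|\mathcal D|=2^{k(n-1)+1},\qquad L=\ln(D/N).
$$

The optimal value of (1.1) is $\sigma_w(Y)$. We write $H$, $h$ and $I$ for entropy, differential entropy and mutual information in nats, and we use their standard properties [5]. Outside Section 5, $Y$ is a standard Gaussian vector in $\mathbb R^N$. Define

$$
F(q)=\tfrac{1+q}2\ln(1+q)+\tfrac{1-q}2\ln(1-q),\qquad
\eta_k=\inf_{0<q\le1}\frac{F(q)(1+q^{-k})}{2\ln2}. \tag{1.2}
$$

Recall that $F(q)\ge q^2/2$. The appendix shows that

$$
\max\{0.68,\ 1-5\cdot2^{-k/2}\}\le\eta_k\le1\qquad(k\ge3). \tag{1.3}
$$

Section 2 describes the algorithm, and Section 3 finds its rate. Section 4 treats fixed order, Section 5 treats arbitrary matrices, and Section 6 allows an inexact choice of atoms. Section 7 concludes.

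## 2. Signed Rank-One Pursuit

Suppose that atoms $M_1,\dots,M_j\in\mathcal D$ and an estimate $X_j$ have been computed, and let $R_j=Y-X_j$. The next atom is the one most correlated with $R_j$. The estimate is then updated by one of the three rules considered in [22].

- *Forward:* $X_{j+1}=X_j+\langle R_j,M_{j+1}\rangle M_{j+1}$, as in matching pursuit [12].
- *Economic:* $X_{j+1}$ is the projection of $Y$ onto $\operatorname{span}(X_j,M_{j+1})$.
- *Orthogonal:* $X_{j+1}$ is the projection of $Y$ onto $\operatorname{span}(M_1,\dots,M_{j+1})$.

> **Algorithm 1. Signed Rank-One Pursuit**
>
> **Input:** $Y$ and a width $w$. **Initialize:** $X_0=0$.
>
> For $j=0,\dots,w-1$:
>
> **Step 1.** Let $M_{j+1}$ maximize $\langle R_j,M\rangle$ over $M\in\mathcal D$, breaking ties by a fixed order.
>
> **Step 2.** Compute $X_{j+1}$ by the forward, economic or orthogonal rule.
>
> **Output:** $X_w$.

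The subspaces in the last two rules contain the forward update. Hence all three rules satisfy

$$
X_j\in\operatorname{span}(M_1,\dots,M_j),\qquad
\|R_{j+1}\|^2\le\|R_j\|^2-\langle R_j,M_{j+1}\rangle^2. \tag{2.1}
$$

The analysis uses nothing else about Step 2.

**Remark 2.1.** All correlations in Step 1 are obtained, up to sign, by multiplying each mode of $R_j$ by a $2^{n-1}\times n$ sign matrix. For $n\ge3$ this costs $O(nD)$ operations, which is polynomial in $N$ for fixed $n$ but exponential in $n$. For $n=3$ we have $D=2N^{\log_34}$. Then $w\le N$ forward or economic steps cost $O(N^{2.27})$ operations in total. A $3^a\times3^b$ matrix can be treated as such a tensor. Its atoms are then rank-one sign matrices whose two factors are Kronecker products.

## 3. Convergence Analysis of Algorithm 1

The following theorem gives the rate of Algorithm 1 and shows that it cannot be improved.

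**Theorem 3.1.** *Consider any sequence of triples $(n,k,w)$ with $n\ge3$, $k\to\infty$ and*

$$
\frac wN\log_2\frac DN\to\rho\in(0,\infty).
$$

*Then Algorithm 1 satisfies*

$$
\lim\frac{\mathbb E\|R_w\|^2}N=\lim\frac{\mathbb E\,\sigma_w(Y)^2}N=2^{-2\rho}.
$$

Thus the squared error decays as $e^{-2wL/N}$. Remark 3.8 shows that $\rho$ is the storage cost per entry.

We prepare the proof with five properties. The first says that a residual stays correlated with some Gaussian vector as long as little has been learned about $Y$.

**Property 3.2.** *Let $0\le j<N$. Let $\tau$ be a random variable with finitely many values and $I(Y;\tau)\le J$. Let $V_\tau$ be a $j$-dimensional subspace determined by $\tau$, and let $X\in V_\tau$ be a random vector with finite second moment. Then, on an extension of the probability space, there is a standard Gaussian vector $Z$ with*

$$
\frac1N\mathbb E\langle Y-X,Z\rangle\ge e^{-J/N}-2\sqrt{j/N}.
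$$

*Proof.* For $j=0$ take $Z=Y$. Otherwise, for each value of $\tau$ fix orthonormal bases of $V_\tau$ and $V_\tau^\perp$. In these coordinates write $Y=(Y',Y'')$ and $X=(X',0)$. Let $G$ be an independent standard Gaussian vector in $\mathbb R^j$. Let $\widehat R$ be the vector with coordinates $(Y'-X'+G,\,Y'')$.

Given $\tau$, the vectors $Y$ and $\widehat R$ have bounded densities and finite second moments, so the entropies below are finite. Since conditioning reduces entropy,

$$
h(\widehat R)\ge h(Y''\mid\tau)+h(Y'-X'+G\mid Y'',\tau)\ge h(Y''\mid\tau)+\tfrac j2\ln(2\pi e).
$$

Moreover $\mathbb E\|Y'\|^2\le N$, and therefore

$$
h(Y''\mid\tau)\ge h(Y\mid\tau)-h(Y'\mid\tau)\ge h(Y)-J-\tfrac j2\ln(2\pi eN/j).
$$

It follows that $h(\widehat R)\ge h(Y)-\Delta$, where $\Delta=J+\frac j2\ln(N/j)$.

We now use Talagrand's transportation inequality [19]. It states that a random vector $U$ with finite entropy and second moment can be coupled with a standard Gaussian $Z$ so that

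$$
\mathbb E\|U-Z\|^2\le2\,\mathrm{KL}(U\|Z)=\mathbb E\|U\|^2-N+2\bigl(h(Z)-h(U)\bigr).
$$

Equivalently, $\mathbb E\langle U,Z\rangle\ge N+h(U)-h(Z)$. Apply this to $U=e^{\Delta/N}\widehat R$, for which $h(U)\ge h(Z)$, and draw $Z$ from its conditional law given $U$. We obtain

$$
\mathbb E\langle\widehat R,Z\rangle\ge Ne^{-\Delta/N}.
$$

This step is the dimensional form of Talagrand's inequality; see [2].

By Cauchy–Schwarz, removing $G$ changes the left side by at most $\sqrt{jN}$. With $t=j/N$, we have $e^{-\Delta/N}\ge e^{-J/N}-\frac t2\ln\frac1t$ and $\frac t2\ln\frac1t\le\sqrt t$. The claim follows. ∎

The next property applies this to any decomposition of small width, however it was found.

**Property 3.3.** *Let $j<N$. Let $X$ be a random linear combination of at most $j$ atoms, with finite second moment. Then there is a standard Gaussian $Z$ with*

$$
\frac1N\mathbb E\langle Y-X,Z\rangle\ge e^{-jL/N}-4\sqrt{j/N}.
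$$

*In particular, $\bigl(\mathbb E\,\sigma_j(Y)^2/N\bigr)^{1/2}\ge e^{-jL/N}-4\sqrt{j/N}$.*

*Proof.* We may assume $j\ge1$. Let $\tau$ be a $j$-element subset of $\mathcal D$ containing the atoms used. Let $V_\tau$ be a $j$-dimensional subspace containing $\tau$. Then

$$
I(Y;\tau)\le\ln\binom Dj\le jL+j\ln\frac{eN}j\le jL+2\sqrt{jN}.
$$

Property 3.2 gives the first claim. For the second, let $X$ solve (1.1) and apply Cauchy–Schwarz. ∎

The second claim is a lower bound of the kind proved in [1, 6]. The first claim will also give us the upper bound, once correlation with a Gaussian has been converted into correlation with an atom.

Let $M,M'$ be independent uniform elements of $\mathcal D$, and put $Q=\langle M,M'\rangle$. Then $Q=q_1\cdots q_k$, where the $q_i$ are independent averages of $n$ uniform signs. In particular, $\mathbb EQ=0$ and $\mathbb EQ^2=1/N$. For $u\ge1$ define

$$
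\chi(q)=\exp\Bigl(\frac{u^2|q|}{1+|q|}\Bigr),\qquad
\Gamma(u)=Nu^2\,\mathbb E\bigl[|Q|^3\chi(Q)\bigr].
$$

Let $p(u)$ be the probability that a standard normal variable exceeds $u$. Let $g_K(R)$ be the mean of the $K$ largest values of $\langle R,M\rangle$ over $M\in\mathcal D$. This section needs only $K=1$.

**Property 3.4.** *Let $u\ge1$ and $\Gamma=\Gamma(u)\le1$. Suppose that $K=1$ or $1\le K\le p(u)D$. Let $R$ be a random vector with $\mathbb E\|R\|^2\le N$, and let $Z$ be a standard Gaussian vector, possibly dependent on $R$. Then*

$$
\bigl(\mathbb E\,g_K(R)^2\bigr)^{1/2}\ge u\Bigl(\frac1N\mathbb E\langle R,Z\rangle-7\sqrt\Gamma\Bigr).
$$

*Proof.* Write $p=p(u)$ and $v=e^{-u^2/2}/(\sqrt{2\pi}\,p)$. The usual Gaussian tail bounds give $u\le v\le u+1/u\le2u$. Set

$$
\mathcal A=\{M\in\mathcal D:\langle Z,M\rangle\ge u\},\qquad
a=\frac{|\mathcal A|}{pD},\qquad B=\frac1{pD}\sum_{M\in\mathcal A}M.
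$$

Then $\mathbb Ea=1$ and $\mathbb E\langle B,Z\rangle=v$. We first show that $a$ is close to $1$ and that $B$ is close to $vZ/N$.

Let $p^2\psi(q)$ be the probability that two standard normal variables with correlation $q$ both exceed $u$. The Hermite expansion of the indicator of $[u,\infty)$ gives

$$
\psi(q)=1+v^2q+\omega(q),
$$

where $\omega$ is a power series with nonnegative coefficients. Thus $|\omega(q)|\le\omega(|q|)$. By Plackett's identity [17], the derivative of $p^2\psi(q)$ is the bivariate normal density at $(u,u)$. That is,

$$
\psi'(q)=v^2\chi(q)/\sqrt{1-q^2}\qquad(0\le q<1).
$$

On $[0,1]$ the function $\chi$ is increasing, $\arcsin q\le q+q^2$, and $\chi(q)-1\le u^2q\chi(q)$. Hence

$$
\omega(q)\le v^2\bigl(\chi(q)\arcsin q-q\bigr)\le2u^2v^2q^2\chi(q)\qquad(0\le q\le1). \tag{3.1}
$$

Since $\mathbb E\|B\|^2=\mathbb E[Q\psi(Q)]=v^2/N+\mathbb E[Q\omega(Q)]$, we get

$$
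\mathbb E\|B-vZ/N\|^2=\mathbb E[Q\omega(Q)]\le2v^2\Gamma/N. \tag{3.2}
$$

Likewise $\mathbb E(a-1)^2=\mathbb E\,\omega(Q)$. Splitting at $|Q|=u^{-2}$ gives $\mathbb E[Q^2\chi(Q)]\le(e+\Gamma)/N$. Also $\Gamma\ge Nu^2(\mathbb EQ^2)^{3/2}=u^2/\sqrt N$. So (3.1) yields

$$
\mathbb E(a-1)^2\le8(e+1)u^4/N\le(5.5\,\Gamma)^2. \tag{3.3}
$$

Next we claim that

$$
\langle R,B\rangle\le\max(a,1)\,g_K(R). \tag{3.4}
$$

This is immediate for $K=1$. Otherwise $K\le pD\le D/2$. Since $\mathcal D=-\mathcal D$, the $K$ largest correlations are nonnegative. The sum of the correlations over $\mathcal A$ is therefore at most $\max(|\mathcal A|,K)\,g_K(R)$, which proves (3.4).

Put $c=\mathbb E\langle R,Z\rangle/N\le1$. By (3.2)–(3.4) and Cauchy–Schwarz,

$$
v\bigl(c-\sqrt{2\Gamma}\bigr)\le\mathbb E\langle R,B\rangle\le(1+5.5\,\Gamma)\bigl(\mathbb E\,g_K(R)^2\bigr)^{1/2}.
$$

If $c<\sqrt{2\Gamma}$, the property is trivial. Otherwise it follows from $v\ge u$ and $(c-\sqrt{2\Gamma})/(1+5.5\,\Gamma)\ge c-7\sqrt\Gamma$. ∎

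It remains to find how large $u$ can be while $\Gamma(u)$ stays small. We begin with long modes. The infimum in (1.2) is familiar from Talagrand's truncated second moment analysis of spin glasses [20].

**Property 3.5.** *Fix $\varepsilon\in(0,1)$. If $n\to\infty$, $k\ge3$ and $1\le u^2\le2(1-\varepsilon)\eta_k\,kn\ln2$, then $\Gamma(u)\to0$, uniformly in $k$ and $u$.*

*Proof.* The function $t\mapsto e^t/(1+e^t)$ is convex for $t\le0$. Jensen's inequality at the points $k\ln|q_i|$, followed by (1.2), gives

$$
\frac{|Q|}{1+|Q|}\le\frac1k\sum_i\frac{|q_i|^k}{1+|q_i|^k}\le\frac1{2\eta_kk\ln2}\sum_iF(|q_i|).
$$

This also holds when $Q=0$. Put $T=nF(|q_1|)$. By independence,

$$
\Gamma(u)\le u^2\Bigl(n\,\mathbb E\bigl[|q_1|^3e^{(1-\varepsilon)T}\bigr]\Bigr)^k.
$$

Chernoff's bound gives $\Pr(T\ge t)\le2e^{-t}$, and $|q_1|^3\le(2T/n)^{3/2}$. Integrating by parts,

$$
n\,\mathbb E\bigl[|q_1|^3e^{(1-\varepsilon)T}\bigr]\le\frac{2^{5/2}}{\sqrt n}\int_0^\infty t^{3/2}e^{-\varepsilon t}\,dt\le\frac{8\varepsilon^{-5/2}}{\sqrt n}=:\kappa.
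$$

For large $n$ we have $\kappa\le1/2$. Then $\Gamma(u)\le2kn\kappa^k\le6n\kappa^3$, which tends to zero. ∎

When the order grows, $u^2$ can approach $2L$ for every side length.

**Property 3.6.** *Fix $\varepsilon\in(0,1)$ and let $u^2=2(1-\varepsilon)L$. Then $\Gamma(u)\to0$ along any sequence with $n\ge3$ and $k\to\infty$.*

*Proof.* By passing to subsequences, we may assume that either $n\to\infty$ or $n$ is constant. In the first case, $L\le kn\ln2$ and $\eta_k\to1$. So Property 3.5 applies with $\varepsilon/2$.

Now let $n$ be constant. Then $L=k\ell+\ln2$, where $\ell=\ln(2^{n-1}/n)>0$. The event $|Q|\le u^{-2}$ contributes at most $eu^2(n\,\mathbb E|q_1|^3)^k$ to $\Gamma(u)$. For $n\ge3$, the event $0<|q_1|<1$ has positive probability. Hence $n\,\mathbb E|q_1|^3<n\,\mathbb Eq_1^2=1$, and this contribution tends to zero.

A factor with $|q_i|<1$ satisfies $|q_i|\le1-2/n\le e^{-2/n}$. So if $|Q|>u^{-2}$, there are at most $r=\lfloor n\ln u\rfloor=O(\log k)$ such factors. Consequently,

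$$
N\Pr(|Q|>u^{-2})\le n^k\binom kr2^{-(n-1)(k-r)}=e^{-k\ell+O(\log^2k)}.
$$

Since $\chi\le e^{u^2/2}$, this event contributes at most $e^{-\varepsilon k\ell+O(\log^2k)}$, which also tends to zero. ∎

These properties combine to give the theorem.

*Proof of Theorem 3.1.* We have $L\to\infty$ and $wL/N\to\rho\ln2$, so $w/N\to0$. Property 3.3 gives

$$
\liminf\mathbb E\,\sigma_w(Y)^2/N\ge2^{-2\rho}.
$$

For the upper bound, take any $u\ge1$ with $\Gamma(u)\le1$. Set $\zeta=4\sqrt{w/N}+7\sqrt{\Gamma(u)}$. By (2.1), $\mathbb E\|R_j\|^2\le N$. For each $j<w$, apply Property 3.4 to $R_j$ and to the Gaussian vector that Property 3.3 supplies for $X_j$. This gives

$$
\mathbb E\langle R_j,M_{j+1}\rangle^2\ge u^2\bigl(e^{-jL/N}-\zeta\bigr)_+^2\ge u^2\bigl(e^{-2jL/N}-2\zeta\bigr). \tag{3.5}
$$

Sum (2.1) over $j$, and use $\sum_{j<w}e^{-2jL/N}\ge\int_0^we^{-2tL/N}dt$. We obtain

$$
\frac{\mathbb E\|R_w\|^2}N\le1-\frac{u^2}{2L}\bigl(1-e^{-2wL/N}\bigr)+\frac{2wu^2}N\,\zeta. \tag{3.6}
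$$

Choose $u^2=2(1-\varepsilon)L$. Then $\zeta\to0$ by Property 3.6, while $wu^2/N$ stays bounded. Hence

$$
\limsup\mathbb E\|R_w\|^2/N\le1-(1-\varepsilon)(1-2^{-2\rho}).
$$

Let $\varepsilon\to0$. Since $\sigma_w(Y)\le\|R_w\|$, both limits equal $2^{-2\rho}$. ∎

Only Properties 3.5 and 3.6 use the tensor structure, so the argument also covers incoherent tight frames.

**Corollary 3.7.** *Let $\mathcal D=-\mathcal D$ be any set of $D$ unit vectors in $\mathbb R^N$ with $\mathbb EQ^2=1/N$. Let $\mu$ be the largest value of $|\langle M,M'\rangle|$ with $M'\ne\pm M$. If $L\to\infty$, $\mu L\to0$ and $wL/N\to\rho\ln2$, then the conclusion of Theorem 3.1 holds for this dictionary.*

*Proof.* Take $u^2=2(1-\varepsilon)L$. Separating the pairs $M'=\pm M$ gives

$$
\Gamma(u)\le u^2\mu e^{u^2\mu}+2u^2e^{-\varepsilon L}\to0.
$$

The rest of the proof is unchanged. ∎

**Remark 3.8.** The unordered set of atoms takes at most $\lceil\log_2\binom Dw\rceil\le\rho N+o(N)$ bits. To store the weights, round the coordinates of $X_w$ to integers in a fixed orthonormal basis of the span of this set. The rounding moves $X_w$ by at most $\sqrt w/2=o(\sqrt N)$. Since $\|X_w\|\le2\|Y\|$, the integers take $O(w+\sqrt w\,\|Y\|)$ bits even in unary, which is $o(N)$ in expectation. So Algorithm 1 attains Shannon's limit with all storage counted.

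**Remark 3.9.** The relative error of Algorithm 1 depends only on $Y/\|Y\|$. Its expected square therefore tends to $2^{-2\rho}$ for any fixed nonzero input that is first multiplied by one uniformly random orthogonal matrix.

## 4. A Randomized Pursuit for Tensors of Fixed Order

When $k$ is fixed, Property 3.5 stops short of $u^2=2L$. Inequality (3.6) then leaves an additive term that does not vanish as $\rho$ grows. The reason is that our bound charges each step for $L$ nats of information, but certifies a gain worth only about $\eta_kL$ nats.

We remove this mismatch by drawing each atom at random from a list of good atoms. Such a choice reveals less about $Y$.

> **Algorithm 2. Randomized Signed Rank-One Pursuit**
>
> **Input:** $Y$, a width $w$ and a list size $K$. **Initialize:** $X_0=0$.
>
> For $j=0,\dots,w-1$:
>
> **Step 1.** Draw $M_{j+1}$ uniformly from the $K$ atoms with the largest values of $\langle R_j,M\rangle$, breaking ties by a fixed order.
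>
> **Step 2.** Compute $X_{j+1}$ by the forward, economic or orthogonal rule.
>
> **Output:** $X_w$.

In this section $\rho$ counts the $kn$ signs of every cut, with no further coding.

**Theorem 4.1.** *Fix $k\ge3$. Let $n\to\infty$ and $wkn/N\to\rho\in(0,\infty)$.*

1. *The optimal error satisfies $\liminf\mathbb E\,\sigma_w(Y)^2/N\ge2^{-2\rho}$.*
2. *Algorithm 1 satisfies $\limsup\mathbb E\|R_w\|^2/N\le2^{-2\rho}+(1-\eta_k)(1-2^{-2\rho})$.*
3. *For every $0<\eta<\eta_k$, Algorithm 2 with $K=\lfloor D^{1-\eta}\rfloor$ satisfies $\lim\mathbb E\|R_w\|^2/N=2^{-2\eta\rho}$.*

One more property is needed. Put $\Lambda=\ln(D/K)$.

**Property 4.2.** *For Algorithm 2 and every $j<N$, there is a standard Gaussian $Z$ with*

$$
\frac1N\mathbb E\langle R_j,Z\rangle\ge e^{-j\Lambda/N}-2\sqrt{j/N}.
$$

*Proof.* Let $\tau=(M_1,\dots,M_j)$. Given $Y$ and the earlier atoms, each atom is uniform on $K$ values. So $H(\tau\mid Y)=j\ln K$, while $H(\tau)\le j\ln D$. Hence $I(Y;\tau)\le j\Lambda$, and Property 3.2 applies. ∎

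*Proof of Theorem 4.1.* Here $L/(kn\ln2)\to1$ and $w/N\to0$. Part 1 follows from Property 3.3. For part 2, use (3.6) with $u^2=2(1-\varepsilon)\eta_kkn\ln2$, apply Property 3.5, and let $\varepsilon\to0$.

For part 3, note that $\Lambda=(\eta+o(1))kn\ln2$. Define $u$ by $p(u)=K/D$. The Gaussian tail bounds give $u^2/(2\Lambda)\to1$. Since $\eta<\eta_k$, Property 3.5 shows that $\Gamma(u)\to0$.

By Jensen's inequality,

$$
\mathbb E\bigl[\langle R_j,M_{j+1}\rangle^2\mid R_j\bigr]\ge g_K(R_j)^2.
$$

Properties 3.4 and 4.2 therefore give (3.5), and hence (3.6), with $\Lambda$ in place of $L$. The right side of (3.6) then tends to $2^{-2\eta\rho}$. The matching lower bound follows from Property 4.2 with $j=w$ and Cauchy–Schwarz. ∎

Algorithm 2 is not efficient for large $n$. Its role is to show that the best exponent of the format lies between $\eta_k$ and $1$ times Shannon's.

## 5. An Extension to Arbitrary Matrices and Its Convergence Analysis

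We now let $Y$ be any $m\times n$ matrix with $m\le n$. In this generality, forward pursuit with pure signs can be slow. Take $Y=e_1e_1^T$ and write $c_j=\langle R_j,M_{j+1}\rangle$. By (2.1), $\sum_jc_j^2\le1$. Step $j$ changes the first entry by $|c_j|/\sqrt{mn}$. Hence $\|R_w\|\ge1-\sqrt{w/(mn)}$, whichever atoms are selected.

This is repaired by the ternary atoms of [10, 16], whose factors may contain zeros. A ternary vector is the average of two sign vectors. So each ternary atom is a combination of four signed cuts.

We choose the support of the atom by *peeling*. Start with the whole residual. If the current submatrix has at least as many columns as rows, delete its column of smallest norm. Otherwise delete its row of smallest norm. Continue until no entry remains. At stage $i$, let $r_i$ be the norm of the deleted line and $\lambda_i$ its length. Let $\nu_i$ be the number of lines parallel to it in the current submatrix, itself included.

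> **Algorithm 3. Ternary Rank-One Pursuit**
>
> **Input:** $Y$ and a number of steps. **Initialize:** $X_0=0$.
>
> For $j=0,1,\dots$:
>
> **Step 1.** Peel $R_j$. Let $S\times T$ be the submatrix at the start of a stage that maximizes $\nu_ir_i^2/\lambda_i$.
>
> **Step 2.** If that stage deletes a column, draw uniform signs $s$ on $S$ and set $t=\operatorname{sign}(R_j^Ts)$ on $T$. Both vectors are zero elsewhere, and $\operatorname{sign}0=1$. If it deletes a row, exchange the roles of $s$ and $t$.
>
> **Step 3.** Set $M_{j+1}=st^T/\sqrt{|S||T|}$ and compute $X_{j+1}$ by any of the three rules.
>
> **Output:** the last estimate.

With the forward or economic rule, a step costs $O(mn+n\log n)$ operations.

**Theorem 5.1.** *For every $Y\in\mathbb R^{m\times n}$ with $m\le n$, Algorithm 3 satisfies*

$$
\mathbb E\|R_j\|^2\le\Bigl(1-\frac1{2m(2+\ln(n/m))}\Bigr)^j\|Y\|^2\qquad\text{for all }j\ge0.
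$$

*Proof.* Condition on $R_j$. The deleted lines partition its entries, so $\sum_ir_i^2=\|R_j\|^2$. The first $n-m$ stages have $\lambda_i=m$ and $\nu_i=n,n-1,\dots,m+1$. The other $2m-1$ stages have $\lambda_i\le\nu_i$. Thus

$$
\sum_i\lambda_i/\nu_i\le W:=m(2+\ln(n/m)),
$$

and the selected stage satisfies $\nu_ir_i^2/\lambda_i\ge\|R_j\|^2/W$.

Khintchine's inequality with Szarek's constant [18] states that $\mathbb E|\langle s,x\rangle|\ge\|x\|/\sqrt2$ for uniform signs $s$. Each of the $\nu_i$ parallel lines has norm at least $r_i$. Hence $\mathbb E\,s^TR_jt\ge\nu_ir_i/\sqrt2$. Since $|S||T|=\lambda_i\nu_i$, Jensen's inequality gives

$$
\mathbb E\langle R_j,M_{j+1}\rangle^2\ge\frac{\nu_ir_i^2}{2\lambda_i}\ge\frac{\|R_j\|^2}{2W}.
$$

The theorem follows from (2.1) by induction. ∎

**Remark 5.2.** For square matrices the factor is $1-1/(4n)$. The bound of [22] for unrestricted singular vectors is $1-1/n$. Rounding singular vectors to discrete ones, as in [3], would lose logarithmic factors, which peeling avoids.

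Width $4\lceil8n\ln(1/\varepsilon)\rceil$ thus suffices for root mean square relative error $\varepsilon$ on every $n\times n$ matrix. For fixed $\varepsilon$, Property 3.3 shows that Gaussian matrices require width $(\frac12-o(1))\,n\log_2(1/\varepsilon)$. The bound is therefore optimal up to a constant factor.

## 6. Effect of Inexact Maximization

We return to Gaussian tensors. Suppose that Step 1 of Algorithm 1 only guarantees

$$
\langle R_j,M_{j+1}\rangle\ge(1-\delta)\max_{M\in\mathcal D}\langle R_j,M\rangle \tag{6.1}
$$

for a fixed $0\le\delta<1$. The resulting loss is at most $2\delta$, at every rate.

**Theorem 6.1.** *Under the assumptions of Theorem 3.1, any choice of atoms obeying (6.1) satisfies*

$$
\limsup\frac{\mathbb E\|R_w\|^2}N\le1-(1-\delta)^2(1-2^{-2\rho})\le2^{-2\rho}+2\delta.
$$

*Proof.* Properties 3.3 and 3.4 do not depend on how the atoms were selected. By (6.1), inequality (3.5) therefore holds with its right side multiplied by $(1-\delta)^2$. Summing as in the proof of Theorem 3.1 gives the claim. ∎

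## 7. Conclusion

We have determined the linear convergence rate of greedy signed cut decomposition on Gaussian tensors of growing order. The greedy method matches the best decomposition of the same width and attains the rate-distortion limit, with or without refitting its weights. At fixed order $k\ge3$, the format comes within a factor $\eta_k$ of Shannon's exponent. For arbitrary square matrices, a ternary pursuit has the optimal rate up to a constant. The exact exponent at fixed order, and the rate of the alternating sign heuristic on Gaussian matrices, remain open.

## Appendix A. Bounds on $\eta_k$

Let $f(q)=F(q)(1+q^{-k})/(2\ln2)$. Since $f(1)=1$, we have $\eta_k\le1$. For $k\ge3$, the bound $F(q)\ge q^2/2$ gives

$$
f(q)\ge\frac{q^2+q^{-1}}{4\ln2}\ge\frac{3\cdot2^{-2/3}}{4\ln2}>0.68.
$$

The remaining bound in (1.3) is trivial for $k=3$, so let $k\ge4$. Write $q=1-2x$, so that $q\le e^{-2x}$. If $2x(k-2)\ge1.02$, then

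$$
f(q)\ge\frac{q^{2-k}}{4\ln2}\ge\frac{e^{1.02}}{4\ln2}>1.
$$

Otherwise $y=kx\le1.02$. We have $F(q)=(1-h_2(x))\ln2$, where $h_2$ is the binary entropy in bits. By the tangent line at $x=2^{-k/2}$,

$$
h_2(x)\le x\log_2(e/x)\le y/2+2^{-k/2}\log_2e.
$$

Also $1+q^{-k}\ge2q^{-k/2}\ge2e^y$. Therefore

$$
f(q)\ge(1-y/2)e^y-2^{-k/2}e^y\log_2e\ge1-5\cdot2^{-k/2},
$$

because $(1-y/2)e^y\ge1$ and $e^y\log_2e<5$ on $[0,1.02]$.
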